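\documentclass[reqno]{amsart}
\usepackage{amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{{\mathrm d}}
\DeclareMathOperator{\erf}{erf}

\title[Diagonal sections of Gaussian cubes]{Monotonicity and maximality of central diagonal sections of Gaussian cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the cube $[-1,1]^n$ with the probability density proportional to $e^{-b\|x\|^2}$, $b>0$. Fodor and Gonz\'alez Merino computed the limit, as $n\to\infty$, of the induced measure of the central section orthogonal to a main diagonal. We prove that, for every $b>0$, these measures increase strictly with the dimension from $n=3$ on, and we determine the values of $b$ for which the whole sequence increases. We also show that, for every $b>0$ and $n\geq3$, each locally maximal central hyperplane section has, up to symmetry, a normal vector $(1,1,\tau,\dots,\tau)$ with $0\leq\tau\leq1$. Finally, we find all maximal central sections when $n=3$ and $b$ is arbitrary, and when $b\geq4$ and $n$ is arbitrary. In the second case they are exactly the sections orthogonal to the main diagonals.
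\end{abstract}

\maketitle

\section{Introduction and results}

Fix $b>0$, put $N_b=\int_0^1e^{-bs^2}\,\dx s$, and let $\gamma_n[b]$ be the probability measure on the cube $B^n_\infty=[-1,1]^n$ with density $(2N_b)^{-n}e^{-b\|x\|^2}$. For $u\in S^{n-1}$ we measure the central section orthogonal to $u$ by
\begin{equation}\label{eq:A}
A(u,\gamma_n[b])=\frac{2}{(2N_b)^n}\int_{B^n_\infty\cap u^\perp}e^{-b\|x\|^2}\,\dx x
=\frac2\pi\int_0^\infty\prod_{j=1}^n\phi(u_jt)\,\dx t,
\end{equation}
where $\phi(t)=N_b^{-1}\int_0^1\cos(ts)e^{-bs^2}\,\dx s$. The Fourier formula is due to K\"onig and Koldobsky \cite{KK}, and the factor $2$ agrees with formula (1.1) and Theorem 1.1 of \cite{FG}. Let $d_k=k^{-1/2}(1,\dots,1,0,\dots,0)$ have $k$ non-zero coordinates. The number $A_k(b)=A(d_k,\gamma_n[b])$ is the same for all $n\geq k$.

In the Lebesgue case $b=0$, Hensley \cite{He} showed that $A_n(0)\to\sqrt{6/\pi}$, and Ball \cite{Ba} proved that $d_2$ gives the largest section. Bartha, Fodor and Gonz\'alez Merino \cite{BFG} proved that $A_n(0)$ is strictly increasing for $n\geq3$, using Laplace's method and interval arithmetic; see Pournin \cite{Po} for non-central sections. Ambrus \cite{Am} showed that all critical directions are diagonal when $n\leq3$, while Ambrus and G\'argy\'an \cite{AG} found non-diagonal ones for every $n\geq4$. The survey \cite{NT} describes the wider subject, and Brazitikos and Eskenazis \cite{BE} recently obtained the sharp dimension-free bound for sections of $\ell_p^n$-balls with $p>2$.

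For $b>0$, general upper bounds were given by Barthe, Gu\'edon, Mendelson and Naor \cite{BGMN}. Zvavitch \cite{Zv} observed that the main diagonal does better than $d_2$ when $b$ is large. K\"onig and Koldobsky \cite{KK} proved that $d_2$ is maximal in all dimensions for $b<\lambda_0\approx0.196$, and that this fails for $b>\lambda_0$. Fodor and Gonz\'alez Merino \cite[Theorem 1.1]{FG} showed that
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}A_n(b)=A_\infty(b):=2\sqrt{\frac b\pi}\left(1-\frac{2\sqrt b\,e^{-b}}{\sqrt\pi\erf(\sqrt b)}\right)^{-1/2}.
\end{equation}
They regard this as a beginning of the study of the sequence $A_n(b)$, and they record the determination of the maximal sections as an open problem.

Our first result settles the monotonicity of this sequence for every $b>0$.

\begin{theorem}\label{thm:mono}
For every $b>0$,
\[
A_3(b)<A_4(b)<A_5(b)<\dots<A_\infty(b).
\]
Moreover, $A_1(b)<A_2(b)$, and there is a number $b_*>0$ such that $A_3(b)-A_2(b)$ has the sign of $b-b_*$. Thus the whole sequence is strictly increasing if and only if $b>b_*$.
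\end{theorem}

Numerically $b_*\approx0.9$; this value is not used below. Letting $b\to0$ gives a computer-free proof of the non-strict form of the theorem of \cite{BFG}. The same method reduces the problem of maximal sections to one real variable.

\begin{theorem}\label{thm:shape}
Let $b>0$ and $n\geq3$. Up to permutations and signs of the coordinates, every local maximizer of $A(\cdot,\gamma_n[b])$ on $S^{n-1}$ is proportional to
\[
(1,1,\tau,\dots,\tau)\qquad\text{for some }\tau\in[0,1].
\]
If $n=3$, then $\tau\in\{0,1\}$. Hence, up to symmetry, the global maximizers for $n=3$ are $d_2$ if $b<b_*$, $d_3$ if $b>b_*$, and both if $b=b_*$.
\end{theorem}

\begin{theorem}\label{thm:max}
Let $b\geq4$ and $n\geq2$. For every $u\in S^{n-1}$,
\[
A(u,\gamma_n[b])\leq A_n(b)<A_\infty(b),
\]
and equality holds in the first inequality only if $|u_1|=\dots=|u_n|$.
\end{theorem}

For $b\geq4$, the limit \eqref{eq:limit} is therefore the least upper bound of all central hyperplane sections in all dimensions. By Theorem~\ref{thm:shape}, the constant $4$ cannot be replaced by a number $b\leq b_*$. We do not determine the optimal $\tau$ when $n\geq4$ and $\lambda_0<b<4$.

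The proofs rotate two coordinates of the normal vector towards each other. Comparing such pairs by means of test functions that are convex in $x^2$ goes back to Lata{\l}a and Oleszkiewicz \cite{LO}; see also Baernstein and Culverhouse \cite{BC}. Fafe \cite{Fa} uses analogues of \eqref{eq:rot}, \eqref{eq:second} and \eqref{eq:T} below for $\ell_p^n$-balls with $1\leq p\leq2$. The interpretation of our densities as marginals of radial densities in $\R^3$ is also standard, see \cite{KKw}. Here the test function is the density of the sum of the remaining coordinates, and the main task is to establish its shape.

In Section~\ref{sec:balance} we show that a reflection property of this density makes the rotation increase the section. In Section~\ref{sec:convex} we prove that certain sums of two and three terms have densities that are convex in $x^2$. The three theorems are deduced in Sections~\ref{sec:mono}--\ref{sec:max}.

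\section{The balancing inequality}\label{sec:balance}

Let $X_1,X_2,\dots$ be independent random variables with density
\[
p(x)=(2N_b)^{-1}e^{-bx^2}\one_{[-1,1]}(x).
\]
We write $p_c$ for the density of $cX_1$, $f_k$ for that of $X_1+\dots+X_k$, and $\chi_s$ for the uniform density on $[-s,s]$. Note that $p_c$ is a mixture of the $\chi_s$ with $0<s\leq c$. A \emph{weighted sum} is a finite sum $\sum v_jX_j$ with $v_j\geq0$. For $u\neq0$, let $G(u)$ be the density of $\sum u_jX_j$ at $0$. Then $G$ is homogeneous of degree $-1$, and $A(u,\gamma_n[b])=2G(u)$ on $S^{n-1}$. If $y$ is the density of $\sum_{j\geq3}u_jX_j$, then $G(u)=\E\,y(u_1X_1+u_2X_2)$.

For a bounded even function $y$ and $a\geq c>0$, put $\tilde y(t)=y(\sqrt t)$ and
\begin{align*}
\Delta_{a,c}(y;s)&=y(c-as)-y(c+as)-y(a-cs)+y(a+cs),\\
L_{a,c}(y)&=\int_0^1se^{-bs^2}\Delta_{a,c}(y;s)\,\dx s.
\end{align*}
For $h\geq0$, let $\cR(h)$ be the class of bounded functions $y(x)=\int_{|x|}^\infty r\rho(r)\,\dx r$ for which $\rho\geq0$ and
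\begin{equation}\label{eq:R}
\rho(r)\geq\rho(r')\qquad\text{whenever } 0<r<r'\text{ and } r+r'\geq2h.
\end{equation}
These classes increase with $h$ and are closed under bounded mixtures. A continuous even function vanishing at infinity lies in $\cR(0)$ exactly when $\tilde y$ is convex. If $y$ is a density, it is a marginal of the density $\rho(\|x\|)/(2\pi)$ in $\R^3$, and \eqref{eq:R} is a reflection condition of the kind used in the method of moving planes.

\begin{theorem}\label{thm:balance}
Let $a>c>0$, and let $y$ be the density of $Y_0+Y_1\not\equiv0$, where $Y_0$ and $Y_1$ are independent weighted sums. Suppose that $Y_0$ is zero or has its density in $\cR(0)$, and that all weights of $Y_1$ are at most $c$. Then $L_{a,c}(y)>0$.
\end{theorem}

The first lemma explains the role of $L_{a,c}$.

\begin{lemma}\label{lem:rot}
Let $y$ be bounded and even, with finitely many discontinuities, and let $(a,c)=\ell(\cos\vartheta,\sin\vartheta)$ with $\ell>0$ fixed. For $0<\vartheta<\pi/4$,
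\begin{equation}\label{eq:rot}
\frac{\dx}{\dx\vartheta}\,\E\,y(aX_1+cX_2)=2p(0)p(1)\,L_{a,c}(y).
\end{equation}
\end{lemma}

\begin{proof}
For smooth $y$ we have $\partial_\vartheta\,y(ax_1+cx_2)=(x_2\partial_1-x_1\partial_2)\,y(ax_1+cx_2)$. The field $e^{-b\|x\|^2}(x_2,-x_1)$ is divergence free. By the divergence theorem on $[-1,1]^2$, the derivative equals
\[
p(1)\int_{-1}^1sp(s)\bigl[y(a+cs)-y(a-cs)-y(c+as)+y(c-as)\bigr]\,\dx s.
\]
The integrand is even, which gives \eqref{eq:rot}. In general, mollify $y$ and pass to the limit in the integrated identity. By dominated convergence, the expectation is continuous on $[0,\pi/4]$ and $L_{a,c}(y)$ is continuous on $(0,\pi/4]$.
\end{proof}

\begin{lemma}\label{lem:reflect}
Let $0<s,s'\leq h$. Then $\chi_s*\chi_{s'}\in\cR(h)$, and $y\in\cR(h)$ implies $y*\chi_s\in\cR(h)$. The same holds with $p_s,p_{s'}$ in place of $\chi_s,\chi_{s'}$.
\end{lemma}

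\begin{proof}
Assume $s'\leq s$. For $\chi_s*\chi_{s'}$ we have $\rho(r)=1/(4ss'r)$ on $[s-s',s+s']$ and $\rho=0$ elsewhere. If $r,r'$ are as in \eqref{eq:R} and $\rho(r')>0$, then $r\geq2s-r'\geq s-s'$, so $\rho(r)\geq\rho(r')$.

Now let $y\in\cR(h)$. The function corresponding to $y*\chi_s$ is
\[
\rho_s(x)=\frac{y(x-s)-y(x+s)}{2sx}=\int\rho\,\dx\pi_x,
\]
where $\pi_x$ is the probability measure with density $r/(2sx)$ on $[|x-s|,x+s]$. Let $0<x<x'$ and $x+x'\geq2h$. Increasing $h$, we may assume that $x+x'=2h$. It is enough to show that $\pi_x(E)\geq\pi_{x'}(E)$ for every non-empty level set $E=\{\rho>\lambda\}$, $\lambda>0$.

Since $|x-s|\leq x'-s$, the density of $\pi_x$ is at least that of $\pi_{x'}$ on $(0,z_0)$, where $z_0=\max\{x+s,x'-s\}\geq h$. So we may assume that $z=\sup E>z_0$. By \eqref{eq:R}, $E$ contains the interval $J=((2h-z)_+,z)$, and $E\setminus J\subset(0,z_0)\cup\{z\}$. It remains to compare the measures of $J$.

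If $2h-z\leq|x-s|$, then $\pi_x(J)=1$. Otherwise $z<x'+s$, and $J$ meets the supports of $\pi_{x'}$ and $\pi_x$ in $[x'-s,z)$ and $(2h-z,x+s]$, respectively. These intervals are mirror images in the point $h$; let $l$ be their length. The midpoint of the first is less than $x'$, so the midpoint of the second is greater than $x$. Hence $\pi_{x'}(J)<l/(2s)<\pi_x(J)$.

The last assertion follows by taking mixtures.
\end{proof}

\begin{lemma}\label{lem:poly}
The density of a non-zero weighted sum does not agree with a non-zero polynomial on any open interval.
\end{lemma}

\begin{proof}
Let $v=(v_1,\dots,v_k)$ list the positive weights, and let $\Sigma=\{z\in[0,\infty)^k:\langle v,z\rangle=1\}$. Write $\one_{[-1,1]}=\one_{[-1,\infty)}-\one_{(1,\infty)}$ in each coordinate. Away from the points $x_\varepsilon=\langle v,\varepsilon\rangle$, $\varepsilon\in\{\pm1\}^k$, the density becomes a linear combination of the functions $\one_{\{x>x_\varepsilon\}}H_\varepsilon(x)$, where
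\[
H_\varepsilon(x)=(x-x_\varepsilon)^{k-1}\int_\Sigma e^{-b\|\varepsilon+(x-x_\varepsilon)z\|^2}\,\dx z.
\]
Each $H_\varepsilon$ is real analytic on $\R$ and, since $b>0$, tends to $0$ as $x\to\infty$. A polynomial that agrees with a linear combination of the $H_\varepsilon$ on an interval therefore vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
By Lemma~\ref{lem:reflect}, either $y=p_v$ with $v\leq c$, or $y\in\cR(c)$. In the first case, for $0<s<1$,
\[
\Delta_{a,c}(y;s)=y(c-as)-y(a-cs)\geq0,
\]
because $|c-as|<a-cs$. The inequality is strict for $s$ near $c/a$.

Let $y\in\cR(c)$ and fix $s\in(0,1)$. Put $r_0=\max\{c,as\}$, $\bar r=acs/r$ and $\Phi(r)=y(r-\bar r)-y(r+\bar r)$. Then $\Delta_{a,c}(y;s)=\Phi(r_0)-\Phi(a)$, and differentiation of $\Phi$ gives
\begin{equation}\label{eq:Delta}
\Delta_{a,c}(y;s)=\int_{r_0}^a\frac{r^2-\bar r^2}{r}\bigl[\rho(r-\bar r)-\rho(r+\bar r)\bigr]\,\dx r\geq0.
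\end{equation}
The sign follows from \eqref{eq:R}, since $r>c>\bar r$. As $s$ and $r$ vary, the point $(r,\bar r)$ runs diffeomorphically over $(c,a)\times(0,c)$. If $L_{a,c}(y)=0$, then $\rho(r-\bar r)=\rho(r+\bar r)$ almost everywhere in this rectangle. Taking $r-\bar r$ and $r+\bar r$ as coordinates, we see that $\rho$ is almost everywhere constant near each point of $(0,a)$. Since $y>0$ near the origin, this contradicts Lemma~\ref{lem:poly}.
\end{proof}

Note that \eqref{eq:Delta} gives $L_{a,c}(y)\geq0$ for every $y\in\cR(c)$.

\section{The convexity estimate}\label{sec:convex}

\begin{theorem}\label{thm:convex}
For every $b>0$ and $0\leq c\leq1$, the density of $X_1+X_2+cX_3$ belongs to $\cR(0)$.
\end{theorem}

For $R>0$, let $w_R(x)=\frac{3}{4R^3}(R^2-x^2)_+$. Every $y\in\cR(0)$ can be written as
\begin{equation}\label{eq:mix}
y(x)=\frac12\int_{(0,\infty)}(R^2-x^2)_+\,\dx\nu(R),\qquad \nu=-\dx\rho\geq0.
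\end{equation}
In particular, every density in $\cR(0)$ is a mixture of the densities $w_R$. Let $g$ be bounded, even and integrable, and let $y=g*w_R$. Differentiating twice gives, for almost every $x>0$,
\begin{equation}\label{eq:T}
4x^3\tilde y''(x^2)=xy''(x)-y'(x)=\frac{3}{8R^3}\,T_g(x,R),
\end{equation}
where $t_\pm=(R\pm x)^2$ and
\[
T_g(x,R)=(t_+-t_-)\bigl(\tilde g(t_-)+\tilde g(t_+)\bigr)-2\int_{t_-}^{t_+}\tilde g(t)\,\dx t.
\]
If $\tilde g$ is convex, then $T_g\geq0$. Hence \emph{the densities in $\cR(0)$ are closed under convolution}. The function $\tilde p_c$ is not convex because of its jump, and we use the following bound instead.

\begin{lemma}\label{lem:T}
Let $c,x,R>0$, and suppose that $R\neq|c\pm x|$. If $R\notin(|c-x|,c+x)$, then $T_{p_c}(x,R)\geq0$. If $R\in(|c-x|,c+x)$, then
\begin{equation}\label{eq:Tlow}
\frac{T_{p_c}(x,R)}{p_c(c)}\geq2(R^2+x^2-c^2)+\frac b{c^2}\bigl(x^2-(R-c)^2\bigr)\bigl((R+c)^2-x^2\bigr).
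\end{equation}
The right-hand side is non-negative when $\max\{x,R\}\geq c$. In particular, $p*w_R\in\cR(0)$ for $R\geq1$.
\end{lemma}

\begin{proof}
With $z=b(1-t/c^2)_+$ we have
\[
\tilde p_c(t)/p_c(c)=\one_{[0,c^2]}(t)+\frac b{c^2}(c^2-t)_++(e^z-1-z).
\]
The last term is convex in $t$, so its contribution is non-negative. The first two contribute nothing unless $t_-<c^2<t_+$, that is, unless $|c-x|<R<c+x$. In that case they contribute $t_-+t_+-2c^2$ and $bc^{-2}(c^2-t_-)(t_+-c^2)\geq0$, which are the two terms in \eqref{eq:Tlow}.
\end{proof}

For $0<r<2$, put
\[
q(r)=p(1)p(r-1),\qquad I(v)=\int_0^ve^{2b(v^2-s^2)}\,\dx s.
\]
Then
\begin{equation}\label{eq:f2}
f_2(r)=2p(0)^2e^{-br^2/2}\int_0^{1-r/2}e^{-2bs^2}\,\dx s=2q(r)\,I(1-r/2).
\end{equation}
Thus $f_2'=-brf_2-q$ and $q'=-2b(r-1)q$, and we obtain
\[
m(r):=rf_2''(r)-f_2'(r)=b^2r^3f_2(r)+(1-2br+3br^2)q(r).
\]

\begin{lemma}\label{lem:m}
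Let $\Lambda(r)=b(1+r/2)$. Then $m'+\Lambda m\geq0$ on $(0,1]$, and
\[
m(r)\geq m(1)\exp\Bigl(-\int_1^r\Lambda\Bigr)\qquad\text{for }1\leq r<2.
\]
\end{lemma}

\begin{proof}
Another differentiation gives $m'=b^2r^2(3-br^2)f_2+bq\,[4r-br(7r^2-10r+4)]$. Therefore, with $I=I(1-r/2)$,
\begin{align*}
m'+\Lambda m&=b^2r^2\bigl(3+br(1-\tfrac r2)\bigr)f_2+bq\bigl[1+\tfrac92r-br(6-12r+\tfrac{11}2r^2)\bigr]\\
&\geq bq\bigl[1-br(6-12r+\tfrac{11}2r^2-6rI)\bigr].
\end{align*}
If $\frac12\leq r\leq1$, then $6-12r+\frac{11}2r^2\leq\frac{11}8$ and $6rI\geq6r(1-\frac r2)\geq\frac94$, so the last bracket is positive. If $r\leq\frac12$, then $6-12r+\frac{11}2r^2\leq6-9r$. Since $I$ is increasing and $I(v)\geq v+\frac43bv^3+\frac{16}{15}b^2v^5$,
\[
9+6I\geq9+6I(\tfrac34)\geq13+3b+\tfrac32b^2\geq9b.
\]
The bracket is then at least $(1-3br)^2$. This proves the first assertion.

For the second, write $r=1+h$ and $\eta=h(2-h)$. We have $q(1+h)=q(1)e^{-bh^2}$ and $\int_1^{1+h}\Lambda=b(\frac32h+\frac14h^2)$, so we must show that
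\begin{equation}\label{eq:m2}
e^{3b\eta/4}\Bigl[1+b+b(4h+3h^2)+2b^2(1+h)^3I\bigl(\tfrac{1-h}2\bigr)\Bigr]\geq1+b+2b^2I(\tfrac12).
\end{equation}
The average of $e^{-2bs^2}$ over $[0,v]$ decreases in $v$, whence
\[
I\bigl(\tfrac{1-h}2\bigr)\geq(1-h)e^{-b\eta/2}I(\tfrac12).
\]
This proves \eqref{eq:m2} for $h\leq\frac45$, where $(1+h)^3(1-h)\geq1$. For $h\geq\frac45$, the left-hand side is at least $1+b+5be^{0.7b}$, while $2b^2I(\frac12)\leq b^2e^{b/2}\leq5be^{0.7b}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Since $m(0+)=p(1)^2>0$, Lemma~\ref{lem:m} shows that $m>0$ on $(0,2)$. The function $\rho=-f_2'/r$ satisfies $\rho'=-m/r^2$ there and jumps down to $0$ at $r=2$. So $f_2\in\cR(0)$, and its measure $\nu$ in \eqref{eq:mix} is $m(R)R^{-2}\,\dx R$ on $(0,2)$ plus a positive atom at $2$.

Let $0<c\leq1$ and $y=f_2*p_c$. Then $y'$ is Lipschitz, and by \eqref{eq:mix} and \eqref{eq:T},
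\[
xy''(x)-y'(x)=\frac14\int T_{p_c}(x,R)\,\dx\nu(R)\qquad\text{for almost every }x>0.
\]
The integral converges in $L^1(\dx x)$, because $\|T_{p_c}(\cdot,R)\|_1=O(R^2)$ as $R\to0$. By Lemma~\ref{lem:T}, it is non-negative for $x\geq c$.

Let $x<c$. We discard the non-negative contribution of $R\notin(c-x,c+x)$ and apply \eqref{eq:Tlow}. Let $m_0=m$ on $(0,1]$ and $m_0(R)=m(1)\exp(-\int_1^R\Lambda)$ on $[1,2)$. By Lemma~\ref{lem:m},
\[
0<m_0\leq m\qquad\text{and}\qquad m_0'+\Lambda m_0\geq0.
\]
The right-hand side of \eqref{eq:Tlow} is non-negative for $R\geq1$, so we may replace $m$ by $m_0$. The function $\Pi(R)=(x^2-(R-c)^2)/R$ is non-negative on $[c-x,c+x]$ and vanishes at the endpoints. Furthermore,
\[
\Pi'(R)=-\frac{R^2+x^2-c^2}{R^2},\qquad
\frac b{c^2}\cdot\frac{(R+c)^2-x^2}{R}\geq\frac{b(R+2c)}{c^2}\geq2\Lambda(R).
\]
Integration by parts now yields
\[
\frac1{p_c(c)}\int T_{p_c}(x,R)\,\dx\nu(R)\geq2\int_{c-x}^{c+x}(\Lambda\Pi-\Pi')m_0
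=2\int_{c-x}^{c+x}\Pi\,(m_0'+\Lambda m_0)\geq0.
\]
Hence $\tilde y$ is convex.
\end{proof}

Every integer $k\geq2$ is a sum of twos and threes. Theorem~\ref{thm:convex} and closure under convolution therefore give
\begin{equation}\label{eq:fk}
f_k\in\cR(0)\qquad\text{for all }k\geq2.
\end{equation}

\section{Proof of Theorem~\ref{thm:mono}}\label{sec:mono}

For $n\geq2$ and $0\leq\tau\leq1$, let
\[
\Psi_n(\tau)=\sqrt{n+\tau^2}\;G(\underbrace{1,\dots,1}_{n},\tau).
\]
This function is continuous, $A_n(b)=2\Psi_n(0)$ and $A_{n+1}(b)=2\Psi_n(1)$. Integration by parts gives $|\phi(t)|+|\phi'(t)|=O(1/t)$. By \eqref{eq:A}, $G$ is then continuously differentiable on $(0,\infty)^{n+1}$. At $(1,\dots,1,\tau)$, symmetry and Euler's identity give $G=-n\partial_1G-\tau\partial_{n+1}G$. Together with Lemma~\ref{lem:rot}, this yields
\begin{equation}\label{eq:Psi}
\sqrt{n+\tau^2}\,\Psi_n'(\tau)=n(\partial_{n+1}G-\tau\partial_1G)=2np(0)p(1)\,L_{1,\tau}(f_{n-1})
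\end{equation}
for $0<\tau<1$. If $n\geq3$, the right-hand side is positive by \eqref{eq:fk} and Theorem~\ref{thm:balance}. Thus $A_n(b)<A_{n+1}(b)$, and \eqref{eq:limit} gives $A_n(b)<A_\infty(b)$.

For a unit vector $(a,c)$ with $a\geq c\geq0$,
\begin{equation}\label{eq:plane}
A((a,c),\gamma_2[b])=N_b^{-2}\int_0^{1/a}e^{-bs^2}\,\dx s,
\end{equation}
which is strictly decreasing in $a$. In particular, $A_1(b)<A_2(b)$.

The section $B^3_\infty\cap d_3^\perp$ is a regular hexagon with inradius $\sqrt{3/2}$ and circumradius $\sqrt2$. The section $B^3_\infty\cap d_2^\perp$ is a rectangle with half-sides $1$ and $\sqrt2$. Let $\delta(r)$ be the angular measure of the circle of radius $r$ inside the hexagon, minus that inside the rectangle. Then $\delta=0$ on $[0,1]\cup[\sqrt3,\infty)$, $\delta>0$ on $(1,\sqrt{3/2}]$, and $\delta<0$ on $[\sqrt2,\sqrt3)$. On $[\sqrt{3/2},\sqrt2]$,
\[
\delta(r)=4\arccos\frac1r-12\arccos\frac{\sqrt{3/2}}r
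\]
is strictly decreasing. So $\delta$ changes sign exactly once, at some $r_*$. The difference $A_3(b)-A_2(b)$ is a positive multiple of
\[
\int_0^\infty e^{b(r_*^2-r^2)}\delta(r)\,r\,\dx r.
\]
This integral is strictly increasing in $b$ and tends to infinity. At $b=0$ it equals $3\sqrt3-4\sqrt2<0$. Its unique zero is the required $b_*$. \qed

\section{Proof of Theorem~\ref{thm:shape}}\label{sec:shape}

Let $u$ be a local maximizer with $u_1\geq\dots\geq u_n\geq0$. Suppose that $u_1>u_2$, and rotate $(u_1,u_2)$ towards the diagonal of its plane. If $u_3=0$, the section strictly increases by \eqref{eq:plane}. If $u_3>0$, it strictly increases by Lemma~\ref{lem:rot} and Theorem~\ref{thm:balance} with $Y_0=0$. Hence $u_1=u_2$.

Suppose that $u_3,\dots,u_n$ are not all equal, and let $k\geq3$ be the first index with $u_k>u_{k+1}$. Put
\[
Y_0=u_1(X_1+X_2)+u_3\sum_{3\leq j<k}X_j,\qquad Y_1=\sum_{j>k+1}u_jX_j.
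\]
Split $Y_0$ into pairs with equal weights, joining a possible leftover term to the first pair. By Theorem~\ref{thm:convex} and closure under convolution, the density of $Y_0$ is in $\cR(0)$. By Lemma~\ref{lem:rot} and Theorem~\ref{thm:balance}, rotating $(u_k,u_{k+1})$ towards the diagonal strictly increases the section. This contradiction shows that $u_3=\dots=u_n$.

For $n=3$, it remains to show that $\Psi_2$ has no local maximum in $(0,1)$. We have $p(0)L_{1,\tau}(p)=U(\tau)-V(\tau)$, where
\[
U(\tau)=\int_{-1}^1sp(s)p(\tau-s)\,\dx s=\frac\tau2f_2(\tau),\qquad
V(\tau)=\int_0^1sp(s)p(1-\tau s)\,\dx s.
\]
Note that $U(1)=V(1)$. The integral in \eqref{eq:f2} is a positive concave function of $r$, so
\[
(\log U)''\leq-\tau^{-2}-b.
\]
Let $\omega(s)=e^{-bs^2-b(1-\tau s)^2}$, and let $M\leq1$ be the second moment of the probability density proportional to $s\omega(s)$ on $[0,1]$. Then $(\log V)''$ equals $-2bM$ plus a variance, so $(\log V)''\geq-2bM$.

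We claim that $2bM<b+\tau^{-2}$ for $0<\tau<1$. This is clear if $b\leq1$. Let $b>1$. From $2\tau s\leq1+\tau^2s^2$ we get
\begin{align*}
0\leq\int_0^1(s^2\omega)'\,\dx s&=\int_0^1s\omega\bigl[2+2b\tau s-2b(1+\tau^2)s^2\bigr]\,\dx s\\
&\leq\bigl[2+b-b(2+\tau^2)M\bigr]\int_0^1s\omega\,\dx s.
\end{align*}
Thus $2bM\leq2(2+b)/(2+\tau^2)$. This is less than $b+\tau^{-2}$, because $b\tau^2+2\tau^{-2}>3$.

Consequently, $\log(U/V)$ is strictly concave on $(0,1)$. It vanishes at $\tau=1$ and tends to $-\infty$ as $\tau\to0$. By \eqref{eq:Psi}, $\Psi_2'$ is either negative throughout $(0,1)$, or first negative and then positive. So $\tau\in\{0,1\}$, and Theorem~\ref{thm:mono} identifies the global maximizers. \qed

\section{Proof of Theorem~\ref{thm:max}}\label{sec:max}

Throughout this section $b\geq4$. By Theorem~\ref{thm:shape}, we have to exclude the vectors $(1,1,\tau,\dots,\tau)$ with $\tau<1$. We rotate a pair $(1,\tau)$ all the way to the diagonal, and show that the gain from the Gaussian part of $p$ exceeds the loss caused by its truncation.

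Let $\Gamma(x)=e^{b(1-x^2)}$ for $x\in\R$, and let $w_0$ be the unit mass at $0$. We use the constants
\[
C(b)=b^2\int_0^1s^2(2-s)(1-s^2)e^{-bs^2}\,\dx s,\qquad \alpha=2p(1).
\]
They satisfy
\begin{equation}\label{eq:const}
C(b)>0.85,\qquad\alpha<0.05.
\end{equation}
Indeed, the substitution $s=v/\sqrt b$ shows that $C$ is increasing. For $b=4$, the same integral over $(0,\infty)$ equals $(5\sqrt\pi-2)/128>0.0536$. The part over $(1,\infty)$ is at most $\int_2^\infty s^5e^{-4s^2}\,\dx s<10^{-6}$. Finally, $1/\alpha=\int_0^1\Gamma\geq\frac14e^4\sqrt\pi\erf(2)>20$.

\begin{lemma}\label{lem:gain}
If $0<c<a\leq1$ and $0\leq R\leq1$, then
\[
L_{a,c}(\Gamma*w_R)\geq C(b)\,ac\,(a^2-c^2).
\]
\end{lemma}

\begin{proof}
Let $y=\Gamma*w_R$. By \eqref{eq:T}, or directly if $R=0$,
\[
\tilde y''(x^2)=b^2e^{b(1-x^2-R^2)}\Omega(2bxR)>0,\qquad\Omega(z)=\frac{3(z\cosh z-\sinh z)}{z^3}.
\]
We have $\Omega(z)=\prod_k(1+z^2/j_k^2)$, where the $j_k$ are the positive zeros of the Bessel function $J_{3/2}$ \cite[Chapter XV]{Wa}. Hence $\log\Omega(2b\sqrt v)$ is concave in $v$ and vanishes at $0$. Moreover,
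\[
e^{-b}\Omega(2b)\geq\frac{3(2b-1)e^b}{16b^3}\geq\frac{21e^4}{1024}>1.
\]
It follows that $\Omega(2b\sqrt v)\geq e^{bv}$ for $0\leq v\leq1$. For $x\leq1$ we have $x^2+R^2-1\leq x^2R^2$, and so $\tilde y''\geq b^2$ on $[0,1]$.

Now
\begin{equation}\label{eq:second}
\Delta_{a,c}(y;s)=\int_{(c-as)^2}^{(a-cs)^2}\bigl[\tilde y'(t+4acs)-\tilde y'(t)\bigr]\,\dx t.
\end{equation}
The interval of integration has length $(a^2-c^2)(1-s^2)$, and on it
\[
1-t\geq a^2-(a-cs)^2\geq acs(2-s).
\]
The integrand is thus at least $b^2\min\{4acs,1-t\}\geq b^2acs(2-s)$. Multiply by $se^{-bs^2}$ and integrate.
\end{proof}

For $a>c>0$ and $x\geq0$, let $K(x)=L_{a,c}(\one_{[-x,x]})$, and let $\kappa_{a,c}=\sup|K|$.

\begin{lemma}\label{lem:loss}
We have
\[
\kappa_{a,c}\leq\min\{1/8,\ 0.44\,(1-c/a)\}.
\]
If $W$ is a symmetric random variable with law $w$ and $|W|\leq1$, then
\[
L_{a,c}(\one_{[-1,1]}*w)\geq-\kappa_{a,c},\qquad
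\frac{L_{a,c}(p*w)}{p(1)}\geq L_{a,c}(\Gamma*w)-\kappa_{a,c}.
\]
\end{lemma}

\begin{proof}
Let $F(v)=\int_{\min\{v,1\}}^1se^{-bs^2}\,\dx s$. This function is non-increasing, takes values in $[0,\frac18]$, and has Lipschitz constant $(2eb)^{-1/2}<0.22$. From the definition of $L_{a,c}$,
\[
K(x)=F\Bigl(\frac{|x-c|}a\Bigr)-F\Bigl(\frac{x+c}a\Bigr)-F\Bigl(\frac{|x-a|}c\Bigr).
\]
For $x\leq a-c$ the last term vanishes, and $0\leq K(x)\leq0.44\,x/a$. For $x\geq a+c$ we have $K(x)=0$. For $x=a+cv$ with $|v|\leq1$,
\[
K(x)=F(|v'|)-F(|v|),\qquad v'=v+(1-c/a)(1-v)\geq v.
\]
This proves the bound on $\kappa_{a,c}$. Since $v+v'$ increases with $v$, it also shows that $K$ is first non-negative and then non-positive. Hence
\begin{equation}\label{eq:K}
K(x')-K(x)\leq\kappa_{a,c}\qquad\text{for }0\leq x\leq x'.
\end{equation}

For $r\geq1$ and $x\geq0$ we have $(\one_{[-r,r]}*w)(x)=\mathbb P(x\leq r+W)$. Therefore
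\[
L_{a,c}(\one_{[-r,r]}*w)=\E\,K(r+W),
\]
and $r=1$ gives the first lower bound. Let $Z\geq1$ be independent of $W$, with $\mathbb P(Z\geq r)=\Gamma(r)$ for $r\geq1$. Then $p/p(1)=\Gamma-\E\,\one_{[-Z,Z]}+\one_{[-1,1]}$, and so
\[
\frac{L_{a,c}(p*w)}{p(1)}=L_{a,c}(\Gamma*w)-\E\bigl[K(Z+W)-K(1+W)\bigr].
\]
The second lower bound follows from \eqref{eq:K}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
The case $n=2$ follows from \eqref{eq:plane}, and the inequality $A_2(b)<A_\infty(b)$ will follow from the case $n=3$. Let $n\geq3$, and suppose that a maximizer is proportional to $(1,1,\tau,\dots,\tau)$ with $0\leq\tau<1$. Let
\[
(a,c)=\sqrt{1+\tau^2}\,(\cos\vartheta,\sin\vartheta),\qquad\vartheta_0:=\arctan\tau\leq\vartheta\leq\pi/4.
\]
Along this arc $\tau\leq c\leq a\leq1$. For a symmetric law $w$, put
\[
D(w)=\frac1{p(1)}\int_{\vartheta_0}^{\pi/4}L_{a,c}(p*w)\,\dx\vartheta.
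\]
Rotate the first and third coordinates of the maximizer along the arc. By Lemma~\ref{lem:rot}, we reach a contradiction if $D(w)>0$ for the law $w$ of $W=\tau\sum_{j=4}^nX_j$.

Set
\[
P=C(b)\int_{\vartheta_0}^{\pi/4}ac(a^2-c^2)\,\dx\vartheta=\frac{C(b)}8(1-\tau^2)^2,
\qquad Q=\int_{\vartheta_0}^{\pi/4}\kappa_{a,c}\,\dx\vartheta.
\]
By \eqref{eq:const}, $(1-\alpha)P>0.1\,(1-\tau)^2(1+\tau)^2$. Lemma~\ref{lem:loss} and the inequality $\arctan\tau\geq\pi\tau/4$ give
\[
Q\leq\frac\pi{32}(1-\tau),\qquad Q\leq0.44\int_\tau^1\frac{1-t}{1+t^2}\,\dx t\leq0.22\,(1-\tau)^2.
\]
For $\tau\leq\frac12$ we use the first bound and $(1-\tau)(1+\tau)^2\geq1$. For $\tau\geq\frac12$ we use the second bound and $(1+\tau)^2\geq2.25$. In both cases,
\begin{equation}\label{eq:PQ}
(1-\alpha)P>Q.
\end{equation}
Lemmas~\ref{lem:gain} and~\ref{lem:loss} now show that
\begin{equation}\label{eq:D}
D(w_R)\geq P-Q>0\qquad\text{for }0\leq R\leq1.
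\end{equation}
For $R\geq1$ we have $D(w_R)\geq0$, by Lemma~\ref{lem:T} and \eqref{eq:Delta}.

If $n=3$ or $\tau=0$, then $w=w_0$, and \eqref{eq:D} applies.

If $n\geq5$ and $\tau>0$, then $w$ is a mixture of the $w_R$ by \eqref{eq:fk}. The radii $R<1$ carry positive mass, since otherwise $w$ would be a non-zero polynomial on $(0,1)$, contrary to Lemma~\ref{lem:poly}. Hence $D(w)>0$.

Finally, let $n=4$ and $\tau>0$. Write $p=\alpha\chi_1+(1-\alpha)p^*$, where the density $p^*$ is proportional to $(\Gamma-1)_+$ and belongs to $\cR(0)$. By Lemma~\ref{lem:reflect}, $p^**\chi_\tau\in\cR(\tau)\subset\cR(c)$, so $L_{a,c}(p^**\chi_\tau)\geq0$. Since $\alpha\chi_1/p(1)=\one_{[-1,1]}$, Lemma~\ref{lem:loss} gives $D(\chi_\tau)\geq-Q$. The law $w=p_\tau$ is $\alpha\chi_\tau$ plus $1-\alpha$ times a mixture of the $w_R$ with $R\leq\tau$. By \eqref{eq:D} and \eqref{eq:PQ},
\[
D(w)\geq(1-\alpha)(P-Q)-\alpha Q=(1-\alpha)P-Q>0.
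\]

Thus $\tau=1$ for every maximizer. In particular $A_2(b)<A_3(b)$, and Theorem~\ref{thm:mono} gives $A_n(b)<A_\infty(b)$ for all $n\geq2$.
\end{proof}

\begin{thebibliography}{BGMN05}

\bibitem[Amb22]{Am} G. Ambrus, \emph{Critical central sections of the cube}, Proc. Amer. Math. Soc. \textbf{150} (2022), no. 10; arXiv:2107.14778.

\bibitem[AG24]{AG} G. Ambrus and B. G\'argy\'an, \emph{Non-diagonal critical central sections of the cube}, Adv. Math. \textbf{441} (2024), 109524.

\bibitem[BC02]{BC} A. Baernstein II and R. C. Culverhouse, \emph{Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions}, Studia Math. \textbf{152} (2002), 231--248.

\bibitem[Bal86]{Ba} K. Ball, \emph{Cube slicing in $\R^n$}, Proc. Amer. Math. Soc. \textbf{97} (1986), 465--473.

\bibitem[BFG21]{BFG} F. \'A. Bartha, F. Fodor and B. Gonz\'alez Merino, \emph{Central diagonal sections of the $n$-cube}, Int. Math. Res. Not. IMRN (2021), no. 4, 2861--2881.

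\bibitem[BGMN05]{BGMN} F. Barthe, O. Gu\'edon, S. Mendelson and A. Naor, \emph{A probabilistic approach to the geometry of the $\ell_p^n$-ball}, Ann. Probab. \textbf{33} (2005), 480--513.

\bibitem[BE26]{BE} S. Brazitikos and A. Eskenazis, \emph{The dimension-free threshold for maximal sections of $\ell_p$}, arXiv:2611.07619.

\bibitem[Faf26]{Fa} S. Fafe, \emph{Convex order under majorization for projections of $\ell_p^n$-balls}, arXiv:2605.11451.

\bibitem[FG25]{FG} F. Fodor and B. Gonz\'alez Merino, \emph{Central diagonal sections of Gaussian cubes}, arXiv:2511.01504.

\bibitem[Hen79]{He} D. Hensley, \emph{Slicing the cube in $\R^n$ and probability}, Proc. Amer. Math. Soc. \textbf{73} (1979), 95--100.

\bibitem[KK13]{KK} H. K\"onig and A. Koldobsky, \emph{On the maximal measure of sections of the $n$-cube}, Contemp. Math. \textbf{599}, Amer. Math. Soc., 2013, 123--155.

\bibitem[KKw01]{KKw} H. K\"onig and S. Kwapie\'n, \emph{Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors}, Positivity \textbf{5} (2001), 115--152.

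\bibitem[LO95]{LO} R. Lata{\l}a and K. Oleszkiewicz, \emph{A note on sums of independent uniformly distributed random variables}, Colloq. Math. \textbf{68} (1995), 197--206.

\bibitem[NT23]{NT} P. Nayar and T. Tkocz, \emph{Extremal sections and projections of certain convex bodies: a survey}, Harmonic Analysis and Convexity, de Gruyter, 2023, 343--390.

\bibitem[Pou24]{Po} L. Pournin, \emph{Deep sections of the hypercube}, arXiv:2407.04637.

\bibitem[Wat44]{Wa} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\bibitem[Zva08]{Zv} A. Zvavitch, \emph{Gaussian measure of sections of dilates and translations of convex bodies}, Adv. Appl. Math. \textbf{41} (2008), 247--254.

\end{thebibliography}

\end{document}
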